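# Transferring Alike

Claude

*Autonomous unpublished manuscript*

### The Worst-Case Kan Discrepancy of Two Representations

**Abstract.** When can one learned representation stand in for another in every transfer? Melodia scores a change of task by comparing an observed invariant with the left Kan extension of the persistent homology of the source. We define the transfer distance of two representations as the largest difference of their scores over all finite changes of task and all observations, and we determine its complexity for data glued from $m$ overlapping sets. For two sets it is the maximum of six bottleneck distances. For three sets it is a supremum over strings and cycles, and deciding whether it is at most $\varepsilon$ is coNP-complete. For four or more sets this question is undecidable, over every field, for Euclidean point clouds and already in degree zero. In positive degree no algorithm even approximates the distance within a constant factor. The zero set behaves differently. Over a finite field the distance vanishes if and only if certain diagrams of cohomology groups are isomorphic as diagrams of sets, which is decidable. Over the rationals no algorithm separates distance $0$ from distance $\infty$.

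**Keywords.** Kan extensions, persistent homology, transfer learning, undecidability

## 1 Introduction

A representation is usually chosen before the tasks on which it will be reused are known. Two encoders of the same data are then interchangeable only if they behave alike under every later change of task. For regression this idea has been made into a metric, the largest difference between the predictions of two representations over a class of downstream tasks (Boix-Adserà et al., 2022).

Melodia (2026) gives a structural account of a single transfer. A task is a category, a change of task is a functor $J:\mathcal A\to\mathcal B$, and a representation yields a diagram $F$ of persistence modules on $\mathcal A$. The transfer discrepancy $\operatorname{Comp}_J(F,G)$ compares the left Kan extension $\operatorname{Lan}_JF$ with an observation $G$. That work shows that the discrepancy can be evaluated exactly, that it is stable, and that it depends on the morphisms of $F$ (Proposition 4.2, Theorem 3.8 and Proposition 2.7 there). Throughout, $J$ is given. We ask what all changes of task together can tell about the source, and so we study the **transfer distance**
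$$D(F,F')=\sup_{J,G}\bigl|\operatorname{Comp}_J(F,G)-\operatorname{Comp}_J(F',G)\bigr|.$$
It is the best possible bound on the effect of replacing $F$ by $F'$.

The stability theorem bounds $D$ by the interleaving distance of diagrams. Interleaving distances are NP-hard to compute over posets assembled from several copies of $\mathbb Z$ (Bjerkevik and Botnan, 2018), and for two parameters they are NP-hard to approximate within a factor below $3$ (Bjerkevik et al., 2020). Over a finite field they can still be found by exhaustive search. The usual remedy for their cost is a lower bound that is a supremum of bottleneck distances. The matching distance takes the supremum over lines and is computable in polynomial time for two parameters (Kerber et al., 2019). Closest to $D$ are the integral sheaf metrics of Berkouk and Petit (2022), which take it over pushforwards to the real line. The transfer distance is a lower bound of this kind, but it turns out to be harder than the distance it bounds.

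We work with the source tasks that Melodia uses for gluing, the Čech categories of covers by $m$ sets. Our contributions are as follows.

1. **Two sets.** The transfer distance is the maximum of six explicit bottleneck distances (Theorem 4.1).
2. **Three sets.** It is a supremum over two infinite families, the strings and the cycles. Deciding $D\le\varepsilon$ is coNP-complete in every homological degree (Theorems 4.3 and 4.5).
3. **Four sets.** Deciding $D\le\varepsilon$ is impossible over every field, even in degree zero, where the invariant is single-linkage clustering. In positive degree no constant-factor approximation is computable (Theorem 5.4).
4. **The zero set.** Over a finite field we characterise $D=0$ for every finite task by a nonlinear isomorphism, which is decidable (Theorem 6.1). Over $\mathbb Q$ the same question is undecidable for four sets in positive degree (Theorem 6.3).

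Several ingredients are borrowed. Hall's theorem was applied to barcodes by Bjerkevik (2021), and the classification that we use for three sets also underlies circle-valued persistence (Burghelea and Dey, 2013). Encoding assignments by divisibility goes back to Stockmeyer and Meyer (1973). For four sets we reduce from a theorem of Slobodskoi (1981), reading group actions off graphs in the manner of Stallings (1983). The last two theorems use the counting argument of Lovász (1967) and the fibre product of Mihailova (1958). The question, the formulas for $D$ and the reductions to it are, to our knowledge, new.

## 2 The Transfer Distance

**Conventions.** Let $\mathbb K$ be a field and $\operatorname{Pers}$ the category of functors from $(\mathbb R,\le)$ to $\mathbb K$-vector spaces. A module is **finite** if it is a finite direct sum of interval modules with bars $[x,y)$, where $-\infty<x<y\le\infty$. We put $|\infty-\infty|=0$ and call two bars **$\varepsilon$-close** if their corresponding endpoints differ by at most $\varepsilon$.

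By the isometry theorem (Lesnick, 2015), two finite modules have interleaving distance $d_I\le\varepsilon$ iff some partial matching of their barcodes pairs only $\varepsilon$-close bars and covers all bars longer than $2\varepsilon$. In particular, the distance between two direct sums is at most the largest distance between corresponding summands.

A **task** is a finite category, and an **invariant** on it is a functor to $\operatorname{Pers}$ with finite values. For $J:\mathcal A\to\mathcal B$ and invariants $F$ on $\mathcal A$ and $G$ on $\mathcal B$, the **transfer discrepancy** (Melodia, 2026, Definition 2.5) is
$$\operatorname{Comp}_J(F,G)=\max_{b\in\operatorname{Ob}\mathcal B}d_I\bigl((\operatorname{Lan}_JF)(b),G(b)\bigr).$$

**Weights.** A **weight** is a functor $W$ from $\mathcal A^{\mathrm{op}}$ to finite sets. Let $X$ be a diagram of sets, vector spaces or persistence modules on $\mathcal A$. The weighted colimit $W\otimes X$ has one copy of $X(a)$ for every $x\in W(a)$, subject to
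$$(W(\alpha)x,\xi)\sim(x,X(\alpha)\xi)\qquad(\alpha:a\to a',\ x\in W(a'),\ \xi\in X(a)).$$
It is the colimit of $X$ over the category of elements of $W$.

A **linear weight** $V$ takes values in finite-dimensional vector spaces, and for linear $X$ we define $V\otimes X$ as the quotient of $\bigoplus_aV(a)\otimes X(a)$ by the same relations. Writing $\mathbb K(-)$ for linearisation, one has $\mathbb KW\otimes X=W\otimes X$, and $W\otimes\mathbb KS=\mathbb K(W\otimes S)$ for a diagram $S$ of sets. These products preserve colimits in each variable (Kelly, 1982).

We write $*$ for the diagram of one-point sets and call $W$ **connected** if $W\otimes*$ is a point. Every weight is a disjoint union of connected ones.

**Definition 2.1.** The **transfer distance** of two invariants $F,F'$ on $\mathcal A$ is
$$D(F,F')=\sup\bigl|\operatorname{Comp}_J(F,G)-\operatorname{Comp}_J(F',G)\bigr|\in[0,\infty],$$
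where the supremum runs over all tasks $\mathcal B$, functors $J:\mathcal A\to\mathcal B$ and invariants $G$ on $\mathcal B$.

Choose scales $t_0<t_1<\dots<t_k$ such that $t_1,\dots,t_k$ include all finite endpoints of the bars of $F$ and $F'$, and put $t_{k+1}=\infty$. Both diagrams vanish below $t_1$ and have invertible structure maps within each $[t_i,t_{i+1})$. The same then holds for $V\otimes F$ and $V\otimes F'$. These modules are therefore finite, with bars in $\mathcal I=\{[t_i,t_j)\mid1\le i<j\le k+1\}$.

The supremum over changes of task is a supremum over weights.

**Proposition 2.2.** One has $D(F,F')=\sup_Wd_I(W\otimes F,W\otimes F')$, where $W$ runs over all weights or, equivalently, over the connected ones.

*Proof.*

1. **The Upper Bound.** The comma category $J\downarrow b$ is the category of elements of the weight $\mathcal B(J-,b)$. The pointwise formula for Kan extensions thus reads $(\operatorname{Lan}_JF)(b)=\mathcal B(J-,b)\otimes F$. By the triangle inequality each of the two discrepancies is at most the other plus the supremum.
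2. **Every Weight Occurs.** Given $W$, let $\mathcal B$ consist of $\mathcal A$ and one new object $b$. Put $\mathcal B(a,b)=W(a)$ and $x\circ\alpha=W(\alpha)x$, and let the identity be the only morphism out of $b$. Let $J$ be the inclusion and $G=\operatorname{Lan}_JF$. Then $\operatorname{Comp}_J(F,G)=0$ and $\operatorname{Comp}_J(F',G)\ge d_I(W\otimes F,W\otimes F')$.
3. **Components.** A disjoint union of weights gives a direct sum of modules, so connected weights suffice. ∎

In particular, $D$ is an extended pseudometric. To analyse it we express bottleneck distances through dimensions. For $0\le i\le j\le k$ put
$$C_{ij}=\operatorname{coker}(F_{t_i}\to F_{t_j}),\qquad C'_{ij}=\operatorname{coker}(F'_{t_i}\to F'_{t_j}).\tag{2.1}$$
These are diagrams of vector spaces on $\mathcal A$.

For $\mathcal E\subseteq\mathcal I$ let $\mu_{\mathcal E}(V)$ and $\mu'_{\mathcal E}(V)$ count the bars of $V\otimes F$ and $V\otimes F'$ that lie in $\mathcal E$. Let $\mathcal E^\varepsilon\subseteq\mathcal I$ consist of the bars that are $\varepsilon$-close to a member of $\mathcal E$. The **Hall forms** at $\varepsilon$ are the functions $\mu'_{\mathcal E^\varepsilon}-\mu_{\mathcal E}$ and $\mu_{\mathcal E^\varepsilon}-\mu'_{\mathcal E}$, where $\mathcal E$ is any set of bars longer than $2\varepsilon$.

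**Lemma 2.3.** Let $V$ and $V_0$ be linear weights.

1. **Inequalities.** One has $d_I(V\otimes F,V\otimes F')\le\varepsilon$ iff $f(V)\ge0$ for every Hall form $f$ at $\varepsilon$.
2. **Dimensions.** Every Hall form is an explicit integer combination of the functions $V\mapsto\dim(V\otimes C)$, with $C$ among the diagrams (2.1).
3. **Repeated Summands.** If $V_0\oplus V^{\oplus N}$ is the linearisation of a weight for every $N$, then $d_I(V\otimes F,V\otimes F')\le D(F,F')$.

*Proof.*

1. **Inequalities.** Join each bar of one barcode to the $\varepsilon$-close bars of the other. By Hall's theorem the two families of inequalities say that some matching covers the long bars of the first barcode and that some matching covers those of the second. By the Mendelsohn–Dulmage theorem a single matching then covers both (Lovász and Plummer, 1986).
2. **Dimensions.** Since $V\otimes-$ preserves cokernels, the rank of $V\otimes F$ from $t_i$ to $t_j$ is
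$$r_{ij}=\dim(V\otimes C_{0j})-\dim(V\otimes C_{ij}).\tag{2.2}$$
The bar $[t_i,t_j)$ has multiplicity $r_{i,j-1}-r_{ij}-r_{i-1,j-1}+r_{i-1,j}$, where ranks with second index $k+1$ are read as $0$. The same holds for $F'$.
3. **Repeated Summands.** We may assume that $\varepsilon=D(F,F')$ is finite. Every Hall form at $\varepsilon$ satisfies $f(V_0)+Nf(V)\ge0$ for all $N$, so $f(V)\ge0$. ∎

## 3 Realisation by Point Clouds

The **Čech category** $\mathcal A_m$ is the poset with elements $u_i$ for $1\le i\le m$ and $u_{ij}=u_{ji}$ for $i\ne j$, and with the relations $u_{ij}\le u_i$. Subsets $U_1,\dots,U_m$ of a finite metric space $P$ give a diagram $U$ of sets, with $U(u_i)=U_i$ and $U(u_{ij})=U_i\cap U_j$. They form a **$T$-Lebesgue cover** if every nonempty subset of diameter at most $T$ lies in some $U_i$.

The Vietoris–Rips complex $\operatorname{VR}_t$ consists of the nonempty subsets of diameter at most $t$. The source invariant of a gluing in degree $n$ is the frozen persistent homology (Melodia, 2026, Section 5)
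$$F_n(a)_t=H_n\bigl(\operatorname{VR}_{\min\{t,T\}}(U(a));\mathbb K\bigr).$$

**Definition 3.1.** A **pair of representations** with $m$ parts consists of a finite set $P$, subsets $U_1,\dots,U_m$, a rational $T\ge0$ and two rational-valued metrics $d,d'$ on $P$, for both of which the subsets form a $T$-Lebesgue cover. The pair is **Euclidean** if both metrics embed isometrically in a Euclidean space. We write $D_n=D(F_n,F'_n)$.

Adding an empty part does not change $D_n$. Indeed, $W\otimes F_n$ then depends only on the restriction of $W$ to $\mathcal A_m$, and every weight on $\mathcal A_m$ extends by taking $W(u_{m+1})$ empty and each $W(u_{i,m+1})$ a point.

All our lower bounds hold for Euclidean pairs, which we build as follows. The second construction is the poset model of a homotopy colimit (Thomason, 1979).

**Lemma 3.2.**

1. **Euclidean Metrics.** Let $w$ assign a number in $[0,K]$, with $K>0$, to each unordered pair of distinct points of an $N$-point set, and let $R=3KN$. Then $d=R+w$ is a Euclidean metric.
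2. **Positive Degrees.** Let $Q,Q'$ be functors from $\mathcal A_m\times\{0<\dots<k\}$ to finite posets. One can compute in polynomial time an integer $R$ and a Euclidean pair such that, for $n\ge1$, the invariant $F_n$ vanishes below $R$ and
$$F_n(a)_t\cong H_n\bigl(Q(a,\min\{\lfloor t-R\rfloor,k\});\mathbb K\bigr)\qquad(t\ge R),$$
naturally in $a$ and $t$, and likewise for $F'_n$ and $Q'$.

*Proof.*

1. **Euclidean Metrics.** If $\sum_x\lambda_x=0$, then
$$\sum_{x\ne y}\lambda_x\lambda_yd(x,y)^2\le-R^2\|\lambda\|_2^2+3RK\|\lambda\|_1^2\le(3RKN-R^2)\|\lambda\|_2^2=0.$$
This is the criterion of Schoenberg (1938) for an isometric Euclidean embedding.
2. **The Cloud.** Let $P$ be the set of triples $(a,j,x)$ with $x\in Q(a,j)$. Put $(a,j,x)\le(a',j',x')$ if $(a,j)\le(a',j')$ and the image of $x$ in $Q(a',j')$ is at most $x'$. Give such a pair of distinct points the distance $R+j'$, and give incomparable points the distance $R+k+1$. Let $T=R+k$, and let $U_i$ consist of the triples with $a\le u_i$. A set of diameter at most $T$ is a chain, so it lies in any $U_i$ that contains its top.
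3. **Its Homology.** At the scale $R+j$, for $0\le j\le k$, the complex of $U(a)$ consists of isolated points and the order complex of
$$P_{a,j}=\{(a',j',x)\mid(a',j')\le(a,j)\}.$$
Taking images defines a monotone retraction $P_{a,j}\to Q(a,j)$, natural in $(a,j)$, which sends every element to one above it. Comparable monotone maps are homotopic (Quillen, 1978), so this is a homotopy equivalence.
4. **One Data Set.** Construct $P'$ from $Q'$ in the same way, and take $P\sqcup P'$ with the parts $U_i\sqcup U'_i$. Extend each metric by giving all new pairs the distance $R+k+1$. This adds only isolated points. Choose $R$ by the first step. ∎

Let $\Sigma$ be the face poset of the boundary of an $(n+1)$-simplex. For a diagram $S(a,j)$ of finite sets, the posets $S(a,j)\times\Sigma$ have $H_n=\mathbb KS(a,j)$. Up to a common shift of scale, the linearisations of any two such diagrams thus occur in each positive degree.

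The next lemma turns a comparison of counts into a transfer distance, in degree zero as well.

**Lemma 3.3.** Fix $n\ge0$. From two diagrams $S,S'$ of finite sets on $\mathcal A_m$ one can compute in polynomial time a Euclidean pair with the following property over every field. If $|W\otimes S'|\le|W\otimes S|$ for every connected weight $W$, then $D_n\le1$. Otherwise $D_n\ge3$.

*Proof.*

1. **The Cloud.** Adding a copy of $*$ to both diagrams, we may assume that all their values are nonempty. Let $P$ be the disjoint union of the sets $P_a=S(a)\times S'(a)$, and let $U_i=\bigcup_{a\le u_i}P_a$. Call distinct points $x\in P_a$ and $y\in P_{a'}$ with $a\le a'$ *incident*. Call them *$S$-incident* if moreover $S(a)\to S(a')$ carries the first coordinate of $x$ to that of $y$, and define *$S'$-incident* by the second coordinates. With $R=12|P|$ and $T=R+3$, put
$$d=\begin{cases}R&\text{on $S$-incident pairs,}\\R+2&\text{on other incident pairs,}\\R+4&\text{otherwise,}\end{cases}\qquad d'=\begin{cases}R+1&\text{on $S'$-incident pairs,}\\R+3&\text{on other incident pairs,}\\R+4&\text{otherwise.}\end{cases}$$
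Both metrics are Euclidean by Lemma 3.2. A set of pairwise incident points lies over a chain of $\mathcal A_m$, hence in some $U_i$.
2. **The Barcodes.** For $d$ the diagram of connected components is $U$ on $[0,R)$, then $S$ on $[R,R+2)$, and then $*$. For $d'$ it is $U$ on $[0,R+1)$, then $S'$ on $[R+1,R+3)$, and then $*$. All transitions are surjective. Let $W$ be connected, and let $p,s,s'$ be the cardinalities of $W\otimes U$, $W\otimes S$ and $W\otimes S'$. Each of $W\otimes F_0$ and $W\otimes F'_0$ has one bar $[0,\infty)$. Their other bars, with multiplicities as exponents, are
$$[0,R)^{p-s},\ [0,R+2)^{s-1}\qquad\text{and}\qquad[0,R+1)^{p-s'},\ [0,R+3)^{s'-1}.$$
3. **The Distance.** If $s'\le s$, match each bar $[0,R+3)$ with a bar $[0,R+2)$, and match the remaining $p-s'$ finite bars on each side arbitrarily. The cost is at most $1$. If $s'>s$, some bar $[0,R+3)$ is not matched with a bar $[0,R+2)$. This costs at least $3$, because $R\ge3$.
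4. **Positive Degrees.** For $n\ge1$, take the two filtered diagrams of sets from the second step, with $3$ in place of $R$, and realise them by Lemma 3.2. ∎

## 4 Gluings of Two and Three Sets

In the complexity statements of this section the degree $n$ is fixed, and $\mathbb K$ is a fixed finite field or $\mathbb Q$. The diagrams (2.1) of a pair are then computable in polynomial time by Gaussian elimination.

**Theorem 4.1.** For invariants on $\mathcal A_2$, the distance $D(F,F')$ is the largest of the six interleaving distances between
$$F(u_1),\quad F(u_2),\quad F(u_{12}),\quad\operatorname{colim}F,\quad\operatorname{coker}\bigl(F(u_{12})\to F(u_i)\bigr)\ \ (i=1,2)$$
and the corresponding modules of $F'$. Hence $D_n$ is computable in polynomial time for $m\le2$.

*Proof.*

1. **The Connected Weights.** The components of a weight are its fibres over $W(u_{12})$. A connected weight is therefore some $W_{p,q}$, with one element over $u_{12}$, $p$ elements over $u_1$ and $q$ over $u_2$. The four weights with $p,q\le1$ give the first four modules.
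2. **Splitting.** Let $V_i$ be the linear weight with value $\mathbb K$ at $u_i$ and $0$ elsewhere, so that $V_i\otimes F$ is the $i$-th cokernel. Subtracting one element over $u_1$ from the others gives $\mathbb KW_{p+1,q}\cong\mathbb KW_{1,q}\oplus V_1^{\oplus p}$, and likewise at $u_2$. This gives the upper bound. Proposition 2.2 and Lemma 2.3(3) give the lower bound. ∎

**Example 4.2.** Let all values of $F$ and $F'$ equal $M$. Let the two maps of $F$ be $(\operatorname{id},0)$ and those of $F'$ be $(0,\operatorname{id})$. The parts, the overlap and the gluing all agree, yet $D(F,F')=d_I(M,0)$. The cokernel terms cannot be omitted.

The category $\mathcal A_3$ is a hexagon. List its objects cyclically as $c_j$, with $j\in\mathbb Z$ and $c_{j+6}=c_j$, so that the arrows go from $c_j$ to $c_{j\pm1}$ for even $j$. We need two families of diagrams.

- **Strings.** For a nonempty finite interval $I\subset\mathbb Z$, the linear weight $V_I$ has a basis vector $v_j$ over $c_j$ for each $j\in I$. For odd $j$ its maps send $v_j$ to $v_{j\pm1}$, read as $0$ outside $I$. The covariant string $C_I$ has a basis $(x_j)_{j\in I}$ and maps $x_j\mapsto x_{j\pm1}$ for even $j$.
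- **Cycles.** For $\nu\ge1$, the weight $W_\nu$ has the elements $j\in\mathbb Z/6\nu$, with $j$ over $c_j$ and $j\mapsto j\pm1$ for odd $j$. For $e\ge0$, the covariant diagram $S_e$ has the elements $j\in\mathbb Z/6e$, with $j\mapsto j\pm1$ for even $j$. Thus $S_0$ is infinite.

A **local system** is a diagram of vector spaces whose maps are all invertible. On the hexagon it is determined by the conjugacy class of its monodromy. Over any field, every finite-dimensional representation of $\mathcal A_3$ or $\mathcal A_3^{\mathrm{op}}$ is a direct sum of strings and a local system (Butler and Ringel, 1987).

The group $\mathbb Z$ acts on $S_0$ by $j\mapsto j+6$, with $S_0/e\mathbb Z=S_e$ and $S_1=*$. For connected $W$ it therefore acts transitively on $W\otimes S_0$. Hence $W\otimes S_0\cong\mathbb Z/\nu(W)$ for some $\nu(W)\ge0$, and
$$|W\otimes S_e|=\gcd(\nu(W),e)\quad(e\ge1),\qquad\nu(W_\nu)=\nu.\tag{4.1}$$

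**Theorem 4.3.** For invariants on $\mathcal A_3$, the distance $D(F,F')$ is the supremum of $d_I(V\otimes F,V\otimes F')$ over the strings $V=V_I$ and the cycles $V=\mathbb KW_\nu$.

*Proof.*

1. **The Lower Bound.** Cycles are weights. Given $I$, let $\bar I\supseteq I$ be the smallest interval with even endpoints. The basis of $V_{\bar I}$ is a weight. Glue $N+1$ copies of it along the even elements in $\bar I\setminus I$. Subtracting the first copy from the others shows that the result has the linearisation $V_{\bar I}\oplus V_I^{\oplus N}$. Lemma 2.3(3) applies.
2. **The Upper Bound.** Let $W$ be connected, and write $\mathbb KW$ as a sum of strings and a local system $E$. Tensoring with $\mathbb KS_0$ gives modules over $\mathbb K[z^{\pm1}]$. A string gives a free module, of rank one if both its endpoints are even and of rank zero otherwise. The local system gives its fibre with $z$ acting by the monodromy, which is a torsion module. The sum is $\mathbb K[z^{\pm1}]/(z^{\nu(W)}-1)$. Comparing torsion submodules gives $E=0$ if $\nu(W)=0$, and $E\cong\mathbb KW_{\nu(W)}$ otherwise. So $\mathbb KW$ is a sum of strings and at most one cycle. ∎

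Along both families the dimensions grow linearly, up to a periodic term.

**Lemma 4.4.** Let $C$ be a diagram of vector spaces on $\mathcal A_3$ of total dimension at most $r$. There are an integer $\gamma$ and an invertible matrix $A$ of size at most $r$ such that
$$\dim(V_{[i,j+6]}\otimes C)=\dim(V_{[i,j]}\otimes C)+\gamma\quad(j-i>r),$$
$$\dim(W_\nu\otimes C)=\nu\gamma+\dim\ker(A^\nu-1)\quad(\nu\ge1).$$

*Proof.* The formulas are additive in $C$, so we treat the summands separately.

1. **Local Systems.** Let $A$ be the monodromy. The space $V_I\otimes C$ is the fibre if both endpoints of $I$ are even, and zero otherwise. Also $W_\nu\otimes C=\operatorname{coker}(A^\nu-1)$. Take $\gamma=0$.
2. **Splitting a String.** Let $C=C_{I'}$. The relations of $V_I\otimes C$ preserve the difference of the indices of $v_j\otimes x_{j'}$. So $V_I\otimes C$ has one summand for each translate $N$ of $I'$ by a multiple of $6$. Let $N^+$ be $N$ enlarged by one integer at each end. The summand depends only on the pair $(N,I\cap N^+)$ up to translation by multiples of $6$. Let $\gamma$ be its dimension when $N^+\subseteq I$. In the same way $W_\nu\otimes C$ has $\nu$ summands, each of dimension $\gamma$.
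3. **Lengthening.** Let $j-i>r$, so that $[i,j]$ has at least $|N^+|$ elements. Translates with $\max N^+\le j$ contribute equally for $[i,j]$ and $[i,j+6]$. Those with $\max N^+>j$ lie to the right of $i$, and contribute for $[i,j]$ what $N+6$ contributes for $[i,j+6]$. The longer interval has one further translate, with $j<\max N^+\le j+6$, and it contributes $\gamma$. ∎

**Theorem 4.5.** For pairs with three parts and every $n\ge0$, deciding whether $D_n\le\varepsilon$ for a given rational $\varepsilon\ge0$ is coNP-complete. It is NP-hard to distinguish Euclidean pairs with $D_n\ge3$ from those with $D_n\le1$.

*Proof.*

1. **Short Witnesses.** By Theorem 4.3 and Lemma 2.3, $D_n>\varepsilon$ iff some Hall form $f$ is negative on a string or a cycle. Let $r\ge1$ bound the total dimensions of the diagrams (2.1). By Lemma 4.4 there is an integer $\gamma_f$ such that lengthening a string with $j-i>r$ by $6$ adds $\gamma_f$ to $f$, and
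$$f(\mathbb KW_\nu)=\nu\gamma_f+\kappa_f(\nu),$$
where $\kappa_f$ is an integer combination of functions $\dim\ker(A^\nu-1)$.

   Over $\mathbb F_q$ these functions have period $|\mathrm{GL}_r(\mathbb F_q)|$. Over $\mathbb Q$ they equal $\sum_{e\mid\nu}\dim\ker\Phi_e(A)$, with $\Phi_e$ the cyclotomic polynomials. Only $e\le2r^2$ contribute, since $\deg\Phi_e\ge\sqrt{e/2}$, so $(2r^2)!$ is a period. Hence $f$ is negative somewhere iff $\gamma_f<0$, or $f$ is negative on a string with $j-i\le r+6$, or $f$ is negative on a cycle with $\nu$ at most the period. Such a $\nu$ has polynomially many bits.
2. **Verification.** A certificate names $f$ and, in the last case, $\nu$. Gaussian elimination gives $\gamma_f$ and the values on short strings. Over $\mathbb F_q$ the certificate also contains bases that decompose the diagrams (2.1), and $A^\nu$ is found by repeated squaring. Over $\mathbb Q$ we compute $\dim(W_e\otimes C)$ for $e\le2r^2$ and recover the numbers $\dim\ker\Phi_e(A)$ by Möbius inversion. This proves membership in coNP.
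3. **Encoding a Formula.** Take an instance of 3SAT with three distinct variables in each clause, and give the $i$-th variable the $i$-th prime $p_i$. An integer $\nu\ge0$ makes this variable true iff $p_i\mid\nu$, and every assignment arises from some $\nu\ge1$. Attach $p_i-\gcd(\nu,p_i)$ to a positive literal and $\gcd(\nu,p_i)-1$ to a negative one. Let $h(\nu)$ be the sum, over the clauses, of the products of these numbers. Then $h(\nu)$ is a nonnegative integer that vanishes iff $\nu$ satisfies the formula.
4. **Hardness.** By multiplicativity, $h(\nu)-1=\sum_ea_e\gcd(\nu,e)$, where the indices $e$ and the coefficients $a_e$ are polynomially bounded. Let $S$ consist of $a_e$ copies of $S_e$ for each $a_e>0$, and $S'$ of $-a_e$ copies for each $a_e<0$. By (4.1), every connected $W$ satisfies
$$|W\otimes S|-|W\otimes S'|=h(\nu(W))-1.$$
This is always nonnegative iff the formula is unsatisfiable. Apply Lemma 3.3. ∎

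## 5 Gluings of Four Sets

With a fourth set a weight can carry an arbitrary finite action of a free group. Say that an element of a group **survives** if it has a nontrivial image in some finite quotient. Slobodskoi (1981) showed that there is a finitely presented group in which no algorithm decides whether a given word survives. The result is stated in this form by Bridson and Wilton (2015, Theorem 2.1). We first pass to two generators, by a variant of the wreath product embedding of Neumann and Neumann (1959).

**Lemma 5.1.** There is a finitely presented group $\Gamma$ on two generators $\sigma,\tau$ in which survival is undecidable.

*Proof.*

1. **The Substitution.** Let $\Gamma_0=\langle x_1,\dots,x_k\mid\mathcal R\rangle$ be Slobodskoi's group. For $1\le j\le2k$ and $1\le i\le k$ put
$$\delta_j=\tau^j\sigma^3\tau^{-j},\qquad Y_j=\delta_j\sigma^4\delta_j^{-1}\sigma^{-4},\qquad X_i=Y_{2i-1}Y_{2i}.$$
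Let $\Gamma$ have the relators $r(X_1,\dots,X_k)$ for $r\in\mathcal R$. The substitution is a homomorphism $\Gamma_0\to\Gamma$, so if $g(X)$ survives, then $g$ survives.
2. **Extending a Finite Action.** Suppose that $g$ acts nontrivially on a finite right $\Gamma_0$-set $\Omega$. Every permutation is a product of two permutations whose squares are trivial, so write the action of $x_i$ as $y_{2i-1}y_{2i}$ with $y_j^2=1$. Consider $\Omega\times\mathbb Z/(6k+3)$, and call the second coordinate the level. Let $\tau$ add $3$ to the level. Let $\sigma$ act by $y_j$ on level $3j$ for $1\le j\le2k$, permute the levels $0\to1\to2\to0$, and fix the other levels.
3. **The Words.** The permutation $\sigma^3$ consists of the $y_j$ alone, and $\sigma^4$ is the cycle of levels. So $\delta_j$ preserves every level, acts by $y_j$ on level $0$ and fixes the levels $1$ and $2$. The commutator $Y_j$ then acts by $y_j$ on level $0$, by $y_j^{-1}=y_j$ on level $2$, and trivially elsewhere. Hence $X_i$ acts as $x_i$ on the levels $0$ and $2$ and trivially elsewhere. The relators of $\Gamma$ act trivially, and $g(X)$ does not. ∎

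A diagram $S$ of finite sets on $\mathcal A_4$ is a graph, with vertices $S(u_i)$ of colour $i$ and edges $S(u_{ij})$ of type $ij$. The diagram $*$ is the complete graph $K_4$. The set $W\otimes S$ is glued from a copy of $W(u_i)$ for each vertex and a copy of $W(u_{ij})$ for each edge, along the maps $W(u_i)\to W(u_{ij})$. We express conditions on $W$ through such graphs.

**Definition 5.2.** A **test** is a pair of morphisms $X\to Y\to Z$ of diagrams of finite sets. Its **defect** on a weight $W$ is
$$h(W)=|\operatorname{im}(W\otimes X\to W\otimes Y)|-|\operatorname{im}(W\otimes X\to W\otimes Z)|\ge0.$$
The weight **passes** if $h(W)=0$.

Defects add under disjoint unions of tests, so finitely many tests combine into one. A single morphism $Y\to Z$ is read as the test with $X=Y$, and it is passed iff $W\otimes Y\to W\otimes Z$ is injective.

**Proposition 5.3.** No algorithm decides whether a given test on $\mathcal A_4$ is passed by some connected weight.

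*Proof.* Given a word $g$ in the group $\Gamma$ of Lemma 5.1, we list tests that some connected $W$ passes simultaneously iff $g$ survives. Each step assumes that the earlier tests are passed.

1. **Injectivity.** The inclusion of a vertex of colour $i$ into an edge of type $ij$ induces the map $W(u_i)\to W(u_{ij})$. We test all twelve inclusions. Each edge of $K_4$ then defines a partial bijection between $W(u_i)$ and $W(u_j)$, which pairs elements with the same image. By composition, each walk $\omega$ in $K_4$ defines a partial bijection $\theta_\omega$.
2. **Surjectivity.** Fold two edges of type $ij$ that share their vertex of colour $i$ onto a single edge. The induced map
$$W(u_{ij})\sqcup_{W(u_i)}W(u_{ij})\to W(u_{ij})$$
is injective iff $W(u_i)\to W(u_{ij})$ is surjective. We test this in the ten cases with $\{i,j\}\ne\{3,4\}$. The closed walks $\sigma=(3,1,2,3)$ and $\tau=(3,1,4,2,3)$ then act on $\Omega=W(u_3)$ by permutations, and every word in $\sigma,\tau$ is a closed walk.
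3. **Relators.** For each relator $r$ of $\Gamma$, take a path whose colours spell the walk $r$, and map it to the cycle obtained by identifying its ends. The induced map is $\Omega\to\Omega/\langle r\rangle$. These tests are passed iff the action factors through $\Gamma$.
4. **Detecting a Walk.** For a walk $\omega$ of positive length, let $B_\omega$ consist of two copies of $K_4$ joined by a path that spells $\omega$. Since $W$ is connected, $W\otimes(K_4\sqcup K_4)$ has two points. They are identified in $W\otimes B_\omega$ iff some element over the first vertex of the path is glued, along the path, to an element over the last. By the first step this holds iff $\theta_\omega$ has nonempty domain.
5. **A Moved Point.** Let $M\subseteq\Omega$ be the domain of $\theta_{(3,4)}$. By the previous step, the test
$$K_4\sqcup K_4\to B_{(3,4)}\to K_4$$
is passed iff $M\ne\varnothing$. Let $\omega$ be the concatenation of $(4,3)$, $g$ and $(3,4)$. The test $K_4\sqcup K_4\to B_\omega$ is passed iff $Mg\cap M=\varnothing$. If all tests are passed, then $g$ moves a point of the finite $\Gamma$-set $\Omega$, so $g$ survives.
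6. **The Converse.** Let $g\ne1$ in a finite quotient $\bar\Gamma$. Put $W(a)=\bar\Gamma$ for $a\ne u_{34}$. Let $W(u_1)\to W(u_{12})$ be right multiplication by $\sigma$, let $W(u_4)\to W(u_{24})$ be right multiplication by $\tau$, and let the other eight maps between these sets be identities. Let $W(u_{34})$ be the union of $W(u_3)$ and $W(u_4)$ with only their neutral elements identified. The walks $\sigma,\tau$ act by right multiplication, so $W$ is connected. Since $M=\{1\}$, it passes every test. ∎

It remains to read the defect off a bottleneck distance. In positive degree we arrange that any nonzero defect creates a chain of shrinking bars, along which one surplus bar can be matched away at small cost.

**Theorem 5.4.** Let $\mathbb K$ be any field and $m\ge4$. Let $L=3$ if $n=0$, and let $L\ge2$ be any integer if $n\ge1$. No algorithm distinguishes the Euclidean pairs with $m$ parts and $D_n\le1$ from those with $D_n\ge L$.

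*Proof.* It suffices to treat $m=4$. From a test $X\to Y\to Z$ we compute a pair with $D_n\ge L$ if some connected weight passes, and $D_n\le1$ otherwise. Proposition 5.3 then gives the theorem.

1. **Degree Zero.** Since $W\otimes-$ preserves pushouts,
$$|\operatorname{im}(W\otimes X\to W\otimes Y)|=2|W\otimes Y|-|W\otimes(Y\sqcup_XY)|,$$
and likewise for $Z$. Put
$$S=Y\sqcup Y\sqcup(Z\sqcup_XZ),\qquad S'=Z\sqcup Z\sqcup(Y\sqcup_XY)\sqcup*.$$
For connected $W$ one has $|W\otimes S|-|W\otimes S'|=h(W)-1$. Apply Lemma 3.3.
2. **The Invariants in Positive Degree.** For $1\le i\le L$ let $E_i$ be the filtered diagram of sets that is empty before $-i$, equals $X$ on $[-i,0)$, equals $Y$ on $[0,i)$ and equals $Z$ from $i$ on. Let $E$ and $E'$ be empty before $-L$. Let $E$ equal $*\sqcup*$ on $[-L,L)$ and $*$ from $L$ on, and let $E'$ equal $*$ from $-L$ on. Put
$$F=\mathbb K(E\sqcup E_1\sqcup\dots\sqcup E_L),\qquad F'=\mathbb K(E'\sqcup E_1\sqcup\dots\sqcup E_L).$$
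By Lemma 3.2 these are, up to a common shift, the invariants in degree $n$ of a Euclidean pair.
3. **The Barcodes.** Let $W$ be connected. In $\mathbb K(W\otimes E_i)$ the multiplicity of $[-i,i)$ is the rank from $-i$ to $0$ minus the rank from $-i$ to $i$, which is $h(W)$. So $W\otimes F'$ has $h(W)$ copies of each bar $[-i,i)$, and each of its other bars is infinite or has $0$ as an endpoint. The module $W\otimes F$ has the same bars and one surplus bar $[-L,L)$.
4. **A Passing Weight.** If $h(W)=0$, it costs at least $L$ to match the surplus bar with any bar of $W\otimes F'$, and it costs $L$ to leave it unmatched. Hence $D_n\ge L$.
5. **A Failing Weight.** If $h(W)\ge1$, choose one copy of each $[-i,i)$ on both sides, apart from the surplus bar. Match the surplus bar with the chosen $[-L,L)$ of $W\otimes F'$. For $2\le i\le L$, match the chosen $[-i,i)$ of $W\otimes F$ with the chosen $[-i+1,i-1)$ of $W\otimes F'$. Leave the chosen $[-1,1)$ of $W\otimes F$ unmatched, and match all other bars with their equals. The cost is $1$. If every connected weight fails, then $D_n\le1$. ∎

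Each single change of task can be evaluated exactly, so the obstacle is the size of the first one that tells two representations apart by more than $1$.

**Corollary 5.5.** Let $m\ge4$, $n\ge0$, and let $\mathbb K$ be finite or $\mathbb Q$. For Euclidean pairs with $D_n\ge3$, no computable function of the pair bounds the number of morphisms of the smallest target task on which the two discrepancies can differ by more than $1$.

*Proof.* The weights $\mathcal B(J-,b)$ of such a target would have computably bounded size. Evaluating all weights up to that size would distinguish the two cases of Theorem 5.4. ∎

## 6 The Zero Set and the Field

Over a finite field, exact agreement under all changes of task has a finite description, although approximate agreement is undecidable. For a diagram $C$ of finite-dimensional spaces, the duals $C^\vee(a)=\operatorname{Hom}(C(a),\mathbb K)$ form a weight once their linear structure is forgotten. For a gluing, $C_{ij}^\vee(a)$ is the set of cohomology classes of $U(a)$ at the scale $t_j$ that restrict to zero at $t_i$.

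**Theorem 6.1.** Let $\mathbb K=\mathbb F_q$, and let $F,F'$ be invariants on any task. Then $D(F,F')=0$ iff $C_{ij}^\vee$ and $C_{ij}'^{\,\vee}$ are isomorphic as diagrams of sets for all $0\le i\le j\le k$. Hence $D_n=0$ is decidable over every finite field, and $D_0=0$ is decidable over every field.

*Proof.*

1. **Dimensions.** Finite modules are at distance zero iff they have the same ranks. By (2.2), the ranks of $W\otimes F$ and the numbers $\dim(W\otimes C_{ij})=r_{jj}-r_{ij}$ determine each other.
2. **Counting Maps.** A linear form on $W\otimes C$ is a map of weights $W\to C^\vee$, so there are $q^{\dim(W\otimes C)}$ such maps. Thus $D=0$ iff, for all $i\le j$, every weight has equally many maps to $C_{ij}^\vee$ and to $C_{ij}'^{\,\vee}$.
3. **Lovász's Argument.** The number of maps from $W$ to a weight is the sum, over the quotients of $W$, of the numbers of injective maps from these quotients. By induction on size, equal numbers of maps give equal numbers of injective maps. Then $C_{ij}^\vee$ and $C_{ij}'^{\,\vee}$ embed in each other, and they are isomorphic because they are finite. The converse is immediate.
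4. **Degree Zero.** Here $F_0$ is the linearisation of the diagram of components. The ranks of $W\otimes F_0$ are cardinalities of images, so $D_0$ does not depend on the field. ∎

**Example 6.2.** Let $\mathbb K=\mathbb F_2$, and let $\zeta\in\mathbb F_8$ satisfy $\zeta^3+\zeta+1=0$. Place the local systems on $\mathcal A_3$ with fibre $\mathbb F_8$ and monodromies $\zeta$ and $\zeta^3$ at all scales $t\ge0$. Both monodromies permute the nonzero linear forms in a $7$-cycle, so $D=0$. Their characteristic polynomials differ, so the diagrams are not isomorphic at any scale $t\ge0$ and admit no interleaving at all.

Over $\mathbb Q$ the counting argument is not available, and no decidable criterion can replace it.

**Theorem 6.3.** Let $\mathbb K=\mathbb Q$, $m\ge4$ and $n\ge1$. No algorithm distinguishes the Euclidean pairs with $D_n=0$ from those with $D_n=\infty$.

*Proof.* By the Novikov–Boone theorem some group $\Delta=\langle x_1,\dots,x_k\mid r_1,\dots,r_l\rangle$ has an undecidable word problem (Lyndon and Schupp, 1977). We may assume that every input word $w$ is trivial or of infinite order. To arrange this, adjoin a free generator and replace $w$ by its commutator with that generator.

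1. **Two Kernels.** Let $\Phi$ be the free group on $x_1,\dots,x_k,s$. Let $E$ be a free group with a homomorphism $\pi=(\pi_1,\pi_2):E\to\Phi\times\Phi$ that sends its basis to the elements
$$(x_i,x_i),\qquad(s,s),\qquad(r_j,1),\qquad(sws^{-1}w^{-1},1).$$
Let $\chi:E\to\mathbb Z$ be the exponent sum of the last basis element. We claim that $\ker\pi\subseteq\ker\chi$ iff $w\ne1$ in $\Delta$.

   If $w=1$, then $sws^{-1}w^{-1}$ is a product of conjugates of the $r_j^{\pm1}$. The last element then lies in the subgroup generated by the others, so $\ker\pi$ contains an element with $\chi=1$.

   If $w$ has infinite order, form the HNN extension of $\Delta\times\langle z\rangle$ with $sws^{-1}=zw$ and $szs^{-1}=z$. The base embeds, so $z$ is central of infinite order. Let $\phi$ be the natural map from $\Phi$ to this group. The identity $\phi\pi_1(e)=z^{\chi(e)}\phi\pi_2(e)$ holds on the basis, hence on $E$. So $\pi(e)=1$ forces $\chi(e)=0$.
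2. **Eigenvalues.** For an odd prime $p$ put
$$A=\begin{pmatrix}p&0\\0&p^{-1}\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\1&2\end{pmatrix}.$$
For $i\ne0$ the matrix $p^{|i|}A^i$ is congruent modulo $p$ to a diagonal matrix unit. Take a nontrivial cyclically reduced word of length $N$ in $A$ and $BAB^{-1}$. Its trace times $p^N$ is congruent to a product of entries of $B^{\pm1}$, possibly empty, and no such entry is divisible by $p$. So the trace has negative $p$-adic valuation. Since the determinant is $1$, both eigenvalues have nonzero valuation at every place over $p$, and they are units at all other finite places. Embedding $\Phi$ in the free group of rank two gives a representation $\lambda_p$ of $\Phi$ in which every nontrivial element has such eigenvalues.
3. **Two Representations.** Let $E$ act on $V=V'=\mathbb Q^4$ by
$$\rho(e)=\lambda_3(\pi_1e)\otimes\lambda_5(\pi_2e),\qquad\rho'(e)=2^{\chi(e)}\rho(e).$$
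The valuations over $2$, $3$ and $5$ show that $\rho(e)$ has the eigenvalue $1$ only if $e\in\ker\pi$, and $\rho'(e)$ only if $e\in\ker\pi\cap\ker\chi$. For a subgroup $H\le E$, the coinvariants $V_H$ therefore have dimension $4$ if $H\subseteq\ker\pi$ and dimension $0$ otherwise. The same holds for $V'_H$ with $\ker\pi\cap\ker\chi$. Hence $\dim V'_H\le\dim V_H$. If $w\ne1$, equality holds for all $H$. If $w=1$, it fails for some nontrivial cyclic $H$.
4. **Two Local Systems.** The fundamental group $\Pi$ of $\mathcal A_4$ is that of $K_4$, which is free of rank three. Choose a subgroup $\Pi_0$ of finite index and large enough rank, and a surjection $\Pi_0\to E$. Inducing $V$ and $V'$ from $\Pi_0$ to $\Pi$ gives local systems $C$ and $C'$ on $\mathcal A_4$. For a connected weight $W$, let $H\le\Pi$ be the image of the fundamental group of its category of elements. The colimit of a local system over a connected category is its space of coinvariants, so Mackey's formula gives
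$$W\otimes C\cong\bigl(\operatorname{Ind}_{\Pi_0}^{\Pi}V\bigr)_H\cong\bigoplus_{Hg\Pi_0}V_{\Pi_0\cap g^{-1}Hg},\tag{6.1}$$
and likewise for $C'$. If $w\ne1$, the dimensions agree for every $W$.
5. **A Separating Weight.** If $w=1$, choose $h\in\Pi_0$ with $\dim V'_{\langle h\rangle}<\dim V_{\langle h\rangle}$. Represent its conjugacy class in $\Pi$ by a cyclically reduced closed walk in $K_4$, and take the coloured cycle that spells this walk. No vertex of the cycle meets two edges of the same type. Let $W(u_i)$ be its set of vertices of colour $i$. Let $W(u_{ij})$ be its set of edges of type $ij$, with one new element for each vertex of colour $i$ or $j$ that meets no such edge. The category of elements of $W$ is the cycle with pendant edges, so $H=\langle h\rangle$ up to conjugacy. In (6.1) the summand of the trivial double coset is smaller for $C'$, and no summand is larger.
6. **Realisation.** Rescaling the bases of the spaces $C(u_{ij})$ makes all matrices of $C$ integral. Realise $C(u_i)$ as $H_1$ of a wedge of triangle boundaries, and $C(u_{ij})$ as $H_1$ of a wedge of long polygons. Simplicial maps that wind the polygons around the triangles realise the matrices. There are no composites in $\mathcal A_4$ to check. Do the same for $C'$, suspend $n-1$ times, pass to face posets and apply Lemma 3.2 with a single scale. All bars of $W\otimes F_n$ and $W\otimes F'_n$ then equal $[R,\infty)$. So $D_n=0$ if $w\ne1$, and $D_n=\infty$ if $w=1$. ∎

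## 7 Conclusion

The transfer distance measures how much the choice between two representations can matter to the Kan discrepancy. For glued data the number of parts decides whether it can be evaluated. The threshold problem is polynomial for two parts, coNP-complete for three and undecidable for four (Theorems 4.1, 4.5 and 5.4). Its zero set is decidable over finite fields and undecidable over $\mathbb Q$ (Theorems 6.1 and 6.3). Since $H_0$ preserves colimits of nonnegatively graded complexes, the statements in degree zero also hold when chains are extended in place of homology.

The lower bounds are worst-case statements, and the ambient dimension of our clouds grows with the number of points. They use target tasks in which a source part lands in one object in many ways. If the target must be a poset, only finitely many weights occur, and the restricted distance is computable. We do not know whether the factor $3$ in degree zero can be replaced by every constant. We also have no classification beyond the Čech categories. The smallest nerve that our methods leave open is that of one set overlapping three pairwise disjoint ones.

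## References

Berkouk, N. and Petit, F. (2022). Projected distances for multi-parameter persistence modules. arXiv:2206.08818.

Bjerkevik, H. B. (2021). On the stability of interval decomposable persistence modules. *Discrete Comput. Geom.* 66.

Bjerkevik, H. B. and Botnan, M. B. (2018). Computational complexity of the interleaving distance. *Proc. SoCG*. arXiv:1712.04281.

Bjerkevik, H. B., Botnan, M. B. and Kerber, M. (2020). Computing the interleaving distance is NP-hard. *Found. Comput. Math.* 20.

Boix-Adserà, E., Lawrence, H., Stepaniants, G. and Rigollet, P. (2022). GULP: a prediction-based metric between representations. *Proc. NeurIPS*.

Bridson, M. R. and Wilton, H. (2015). The triviality problem for profinite completions. *Invent. Math.* 202. arXiv:1401.2273.

Burghelea, D. and Dey, T. K. (2013). Topological persistence for circle-valued maps. *Discrete Comput. Geom.* 50.

Butler, M. C. R. and Ringel, C. M. (1987). Auslander–Reiten sequences with few middle terms and applications to string algebras. *Comm. Algebra* 15.

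Kelly, G. M. (1982). *Basic Concepts of Enriched Category Theory*. Cambridge University Press.

Kerber, M., Lesnick, M. and Oudot, S. (2019). Exact computation of the matching distance on 2-parameter persistence modules. *Proc. SoCG*.

Lesnick, M. (2015). The theory of the interleaving distance on multidimensional persistence modules. *Found. Comput. Math.* 15.

Lovász, L. (1967). Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18.

Lovász, L. and Plummer, M. D. (1986). *Matching Theory*. North-Holland.

Lyndon, R. C. and Schupp, P. E. (1977). *Combinatorial Group Theory*. Springer.

Melodia, L. (2026). Learning transfers: Kan extensions of topological invariants of learned representations. arXiv:2606.07627.

Mihailova, K. A. (1958). The occurrence problem for direct products of groups. *Dokl. Akad. Nauk SSSR* 119.

Neumann, B. H. and Neumann, H. (1959). Embedding theorems for groups. *J. London Math. Soc.* 34.

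Quillen, D. (1978). Homotopy properties of the poset of nontrivial $p$-subgroups of a group. *Adv. Math.* 28.

Schoenberg, I. J. (1938). Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44.

Slobodskoi, A. M. (1981). Undecidability of the universal theory of finite groups. *Algebra i Logika* 20.

Stallings, J. R. (1983). Topology of finite graphs. *Invent. Math.* 71.

Stockmeyer, L. J. and Meyer, A. R. (1973). Word problems requiring exponential time. *Proc. STOC*.

Thomason, R. W. (1979). Homotopy colimits in the category of small categories. *Math. Proc. Cambridge Philos. Soc.* 85.
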